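# A converse to Tobin's mean-variance theorem for unrestricted returns, and its failure for bounded returns

Claude

*Autonomous unpublished manuscript*

Tobin asserted that, on any two-parameter family of distributions, indifference curves between standard deviation and mean are increasing and convex for risk averters, and decreasing and concave for risk lovers. His argument covers only location-scale families. We consider, without any regularity assumption, the families that contain one distribution for each mean and variance allowed by the range of returns. When the range is the real line, we prove that the assertion holds if and only if the family is location-scale. When it is a half-line, the assertion holds for no family. When it is a bounded interval, the assertion holds for some families, none of them location-scale. We construct two, and we show that atoms at both endpoints are necessary, which excludes the Beta distributions. The converse on the line fails if risk lovers are left out or if the parameters are confined to a smaller convex domain. Finally, among families indexed by all mean vectors and covariance matrices, we characterize the elliptical ones by the convexity of risk-averse preferences over means and factor loadings, short sales being allowed.

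# 1 | INTRODUCTION

The diagram with which portfolio theory is taught owes its expected utility foundation to Tobin [1]. An investor who only faces distributions from a two-parameter family has indifference curves in the plane of the standard deviation and the mean. Tobin argued that, whatever the family, these curves are increasing and convex for a risk averter, and decreasing and concave for a risk lover. Convexity carries much of the economics, since it is what makes a point of tangency an optimum.

The argument tacitly assumes that all returns have the form $m+sZ$ for a single random variable $Z$, that is, that the family is *location-scale*. Borch [2] and Feldstein [3] objected to the general claim, and Feldstein showed that convexity fails for lognormal returns and logarithmic utility. Rothschild and Stiglitz [4] stressed how severe the known restrictions were. Since the work of Sinn [5] and Meyer [6], the location-scale condition has been the standard sufficient condition for the diagram.

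Braouezec and Cagnol [7] show that part of the diagram survives outside this class. They index the Beta distributions by their mean and variance, which fill a bounded set that they call the $MV$-dome. At a fixed mean, every risk averter prefers a lower variance. At a fixed variance, however, a higher mean need not be preferred. They trace this to the Bernoulli distributions on the boundary of the dome, and they propose the Gamma and Weibull families as the next cases. Would another way of filling the dome do better? Can any family of nonnegative returns do better? Is the location-scale condition more than a convenience?

**Aim of the paper.** We treat the family as the unknown. Given the range of returns, we ask whether one distribution can be assigned to each feasible mean and variance so that Tobin's assertion holds. We call such an assignment a *Tobin family*.

**Contribution of the paper.** The answer depends on the range.

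1. On the real line, the Tobin families are exactly the location-scale families (Theorem 3). This is the main result. Only the curvature of the indifference curves is used, and the family is not assumed to be continuous in its parameters.
2. On a half-line, there is no Tobin family (Proposition 1).
3. On a bounded interval, there are Tobin families that fill the whole dome (Theorem 2). None is location-scale, and each of their nondegenerate members has an atom at both endpoints (Theorem 1).

The hypotheses of the converse are sharp in two respects (Proposition 3). Convex indifference curves for risk averters alone do not imply it, and it fails on every smaller convex parameter domain. We do not list all the families that arise in these two situations.

The converse has two applications. Under a uniform integrability condition, a Tobin family is asymptotically location-scale along rays approaching an interior riskless point (Corollary 3). With several assets and short sales, a family indexed by all mean vectors and covariance matrices gives every risk averter convex preferences over means and factor loadings if and only if it is elliptical (Theorem 4).

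**Related literature.** Sufficiency of the location-scale condition is due to [1, 5, 6]; see [8] for a statement covering both risk averters and risk lovers. To our knowledge, necessity has not been established. Work beyond that condition has treated particular classes, such as the distributions that become location-scale after a concave transformation [9], or the consistency of rankings rather than curvature [10]. The difficulties caused by nonnegative wealth are discussed in [3, 11]. A different question is which preferences depend on two moments across *all* distributions; see [12, 13]. For several assets, elliptical distributions enter through [14, 15]; see [16] for recent developments. The characterization in [14] starts from one random vector and requires the law of each portfolio to be determined by its mean and variance. We start from a family of vectors and deduce that property from convexity.

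**Organization of the paper.** Section 2 gives the definitions and two lemmas. Section 3 treats the half-line and the dome, Section 4 proves the converse, and Section 5 contains the applications. Standard facts are collected in Appendix A and the longer proofs in Appendix B.

# 2 | NOTATION, DEFINITIONS AND PRELIMINARY LEMMAS

Write $q=(m,s)$ for a mean and a standard deviation, and let $\mathbb H=\mathbb R\times[0,\infty)$. A *domain* is a convex set $\Omega\subset\mathbb H$ with nonempty interior that contains $(m,0)$ whenever it contains $(m,s)$. The feasible pairs for returns in $\mathbb R$, in $[0,\infty)$ and in $[0,1]$ form the domains

$$\mathbb H,\qquad \mathfrak Q=\{m>0,\ s\ge0\}\cup\{(0,0)\},\qquad \mathfrak D=\{s\ge0,\ s^2\le m(1-m)\}.$$

The half-disc $\mathfrak D$ is the closed dome of [7], drawn with the standard deviation in place of the variance.

A *family* on $\Omega$ assigns to each $q\in\Omega$ the law of a random variable $X_q$ with mean $m$ and standard deviation $s$. For $s>0$, the variable $Z_q=(X_q-m)/s$ is *standardized*: it has mean zero and variance one. The family is *location-scale* if the law of $Z_q$ does not depend on $q$.

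A *utility* is a nondecreasing Lipschitz function $u:\mathbb R\to\mathbb R$. It is a *risk averter* if it is concave and a *risk lover* if it is convex. Put $V_u(q)=\mathbb Eu(X_q)$.

**Definition 1** *A family is a Tobin family if it has the following three properties.*

- **(RA)** *For every risk averter, $V_u$ is quasi-concave: the sets $\{V_u\ge c\}$ are convex.*
- **(RL)** *For every risk lover, $V_u$ is quasi-convex: the sets $\{V_u\le c\}$ are convex.*
- **(M)** *For every risk averter and every risk lover, $V_u$ is nondecreasing in $m$.*

These properties pass to pointwise limits of $V_u$. It therefore makes no difference if one tests them only on smooth utilities, or drops the Lipschitz condition when the expectations are finite. They are also invariant under increasing affine changes of the returns.

By Jensen's inequality, (RA) makes $V_u$ nonincreasing in $s$ for a risk averter. In a Tobin family, a higher mean and a lower variance thus imply second-order stochastic dominance, which we write $\preccurlyeq_{\rm ssd}$.

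The *reflected family* is $X^\dagger_{m,s}=-X_{-m,s}$. The map $u\mapsto -u(-\,\cdot)$ exchanges risk averters and risk lovers, so (RL) for a family is (RA) for its reflection. Hence (RL) can also be read as a condition on risk averters who hold a short position.

We work with the shortfall functions

$$P_k(q)=\mathbb E(k-X_q)^+,\qquad p_q(z)=\mathbb E(z-Z_q)^+,\qquad c_q(z)=\mathbb E(Z_q-z)^+=p_q(z)-z.$$

They satisfy $P_k(q)=s\,p_q((k-m)/s)$ and (see Appendix A)

$$(k-m)^+\le P_k(q)\le (k-m)^++\frac s2, \tag{1}$$

$$\int_{-\infty}^0p_q(z)\,dz+\int_0^\infty c_q(z)\,dz=\frac12. \tag{2}$$

**Lemma 1** *If every $P_k$ is convex on $\Omega$, then $V_u$ is concave for risk averters and convex for risk lovers. If, for every $k$, $P_k$ is nonincreasing and $P_k+m$ is nondecreasing in $m$, then (M) holds.*

**Proof**. See Appendix A.

The next lemma goes the other way. It extracts convexity from the ordinal property (RA), along the rays that leave a riskless point with an increasing mean.

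**Lemma 2** *Assume (RA), and let $(k,0)\in\Omega$ and $z<0$. Then $f(s)=P_k(k-zs,s)$ is convex on the interval where it is defined. Consequently, $f(s)/s=p_{k-zs,s}(z)$ is nondecreasing for $s>0$.*

**Proof**. We use the familiar device of testing quasi-convexity after adding linear functions. For $\lambda\ge0$, the risk averter $u(x)=\lambda x/|z|-(k-x)^+$ shows that $f(s)-\lambda s$ is quasi-convex. Since $f\ge0=f(0)$, the case $\lambda=0$ shows that $f$ is nondecreasing. Any chord of $f$ therefore has a slope $\lambda\ge0$. With this $\lambda$, quasi-convexity says that $f$ lies below the chord. □

# 3 | ELEMENTARY THEORY: THE HALF-LINE AND THE $MV$-DOME

## 3.1 | Limited liability

**Proposition 1** *No family of nonnegative returns on $\mathfrak Q$ satisfies (RA).*

**Proof**. Fix $q$ with $s>0$. Since $P_m(q)>0$, there is $k\in(0,m)$ with $P_k(q)>0$. The ray from $(k,0)$ through $q$ stays in $\mathfrak Q$. Under (RA), Lemma 2 makes $P_k$ unbounded along this ray. But $P_k\le k$ for nonnegative returns. □

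The loss of convexity that Feldstein found for the lognormal family thus occurs, for some risk averter, in the Gamma family, the Weibull family and every other family of nonnegative returns that fills $\mathfrak Q$. By translation and reflection, no half-line carries a Tobin family.

## 3.2 | What the boundary of the dome imposes

In the rest of this section, returns take values in $[0,1]$. The laws on the boundary of $\mathfrak D$ are then forced. They are Dirac masses on the diameter and Bernoulli laws on the arc. On the arc,

$$P_k(m,s)=k(1-m),\qquad 0\le k\le1. \tag{3}$$

**Theorem 1** *In every Tobin family of $[0,1]$-valued returns on $\mathfrak D$, and for every $q$ with $s>0$,*

$$\underline\pi(s)\le\mathbb P(X_q=0)\le\frac{s^2}{m},\qquad \underline\pi(s)\le\mathbb P(X_q=1)\le\frac{s^2}{1-m},$$

*where $\underline\pi(s)=\frac12\big(1-\sqrt{1-4s^2}\big)\ge s^2$. In particular, the family is not location-scale.*

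**Proof**. See Appendix B.

At a given mean, the probability of the worst outcome must therefore be of the same order as the variance. The lower bounds use only (M). The failure of monotonicity found in [7, Proposition 7] is thus shared by every family that has densities inside the dome. The Beta family also violates the curvature condition.

**Corollary 1** *The Beta family, completed on the boundary of $\mathfrak D$, satisfies neither (M) nor (RA).*

**Proof**. See Appendix B.

## 3.3 | Two Tobin families and a lattice structure

The two upper bounds of Theorem 1 can be attained together. The end atoms then account for all of the variance, so the remaining mass must sit at $m$. For $0<m<1$, this gives

$$X_{m,s}\sim\frac{s^2}{m}\,\delta_0+\Big(1-\frac{s^2}{m(1-m)}\Big)\delta_m+\frac{s^2}{1-m}\,\delta_1. \tag{4}$$

Laws carried by the two endpoints and the mean are known as extremal laws for a given mean absolute deviation [17]. What matters here is their joint dependence on $(m,s)$.

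**Theorem 2** *There are Tobin families of $[0,1]$-valued returns on the whole of $\mathfrak D$.*

*(i) The family (4) is one.*

*(ii) There is another in which, for every $q$ interior to $\mathfrak D$, the law of $X_q$ consists of atoms at $0$ and $1$ and a uniform density on a subinterval.*

*In both, $V_u$ is concave for every risk averter and convex for every risk lover.*

**Proof**. For (i) and $k\in[0,1]$, direct computation gives

$$P_k(m,s)=\max\Big\{k\,\frac{s^2}{m},\ \ k-m+(1-k)\frac{s^2}{1-m}\Big\},$$

the first term being the larger when $k\le m$. Both terms are convex in $(m,s)$. Where they are active, their derivatives in $m$ are $-ks^2/m^2$ and $-1+(1-k)s^2/(1-m)^2$, and these lie in $[-1,0]$. By (1), $P_k$ is continuous at the two corners. For $k\notin[0,1]$, $P_k$ equals $0$ or $k-m$. Lemma 1 now applies. For (ii), see Appendix B. □

For the family (4), expected utility is given exactly, for every $u$, by

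$$V_u(m,s)=u(m)-s^2\,\frac{u(m)-(1-m)u(0)-m\,u(1)}{m(1-m)}.$$

Stochastic dominance is just as explicit.

**Corollary 2** *In the family (4), for means in $(0,1)$, $X_{m,s}\preccurlyeq_{\rm ssd}X_{m',s'}$ if and only if $m\le m'$ and $s^2/m\ge s'^2/m'$. These laws form a distributive lattice.*

**Proof**. See Appendix B.

# 4 | ADVANCED THEORY: THE REAL LINE AND THE CONVERSE OF TOBIN'S THEOREM

On $\mathbb H$, there is no arc to constrain the family and no bound to contradict Lemma 2. The constraint comes instead from very large risks.

## 4.1 | The worst standardized shortfall

Let $p^*(z)=\sup_qp_q(z)$, the supremum being over all $q\in\mathbb H$ with $s>0$. It is the shortfall function of the infimum of the $Z_q$ in the lattice of distributions ordered by $\preccurlyeq_{\rm ssd}$ (see [18]). We only use that $p^*$ is convex and, by (1), finite. For an arbitrary family, different values of $z$ call for different maximizing sequences. Under (RA), one sequence serves for all negative $z$.

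**Proposition 2** *If a family on $\mathbb H$ satisfies (RA), then $p_{0,T}(z)\to p^*(z)$ as $T\to\infty$, for every $z<0$.*

**Proof**. See Appendix B.

The idea is as follows. Lemma 2 implies that $p^*(z)$ is approached along the ray $(-zT,T)$. This is not enough, because that ray depends on $z$. However, the gap $s\,[p^*(z)-p_q(z)]$ is concave and nonnegative along every parallel ray, so it cannot decrease. We follow the parallel ray through $(0,T)$ until it meets the ray from the origin associated with $z+\delta$. There the standardized shortfall almost touches $p^*$ at $z+\delta$. By convexity, its distance from $p^*$ at $z$ is $o(\delta)$ in the limit, while the transport costs only a factor of order $1/\delta$.

## 4.2 | The converse

**Theorem 3** *For a family on $\mathbb H$, the following statements are equivalent.*

*(i) Properties (RA) and (RL) hold.*

*(ii) $V_u$ is concave for every risk averter.*

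*(iii) The family is location-scale.*

*In particular, the Tobin families on $\mathbb H$ are exactly the location-scale families.*

**Proof**. If $X_{m,s}$ has the law of $m+sZ$, then (ii) and (M) are immediate. If (ii) holds, every $P_k$ is convex, and Lemma 1 gives (i).

Assume (i), and let $c^*=\sup_qc_q$. Proposition 2, applied to the family and to its reflection, gives $p_{0,T}\to p^*$ on $(-\infty,0)$ and $c_{0,T}\to c^*$ on $(0,\infty)$. Fatou's lemma along integer values of $T$, together with (2), yields for every $q$ with $s>0$

$$\int_{-\infty}^0p^*+\int_0^\infty c^*\ \le\ \frac12\ =\ \int_{-\infty}^0p_q+\int_0^\infty c_q .$$

Now $p_q\le p^*$ and $c_q\le c^*$, and all four functions are continuous. Hence $p_q=p^*$ on $(-\infty,0]$ and $c_q=c^*$ on $[0,\infty)$. The function $p_q$, and with it the law of $Z_q$, does not depend on $q$. □

**Remark.** If every $X_q$ is symmetric, then $c_q(z)=p_q(-z)$ and (RA) alone suffices. The proof also covers other measures of risk, because Proposition 2 uses the meaning of $s$ only through (1), where any constant may replace $1/2$. If $s$ stands for $(\mathbb E|X-m|^r)^{1/r}$ with $1<r<\infty$, Theorem 3 remains true: insert the weight $|z|^{r-2}$ in the integrals and use (7) below. If $s$ stands for the lower semideviation, then $\int_{-\infty}^0p_q=\frac12$, and (RA) alone forces the standardized loss $\min(Z_q,0)$ to have the same law for all $q$.

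## 4.3 | Sharpness of the hypotheses

**Proposition 3**

*(i) There is a family on $\mathbb H$, with smooth densities, that satisfies (RA) and (M) and is not location-scale.*

*(ii) Every domain $\Omega\ne\mathbb H$ carries a Tobin family of real-valued returns that is not location-scale.*

**Proof**. See Appendix B.

Thus $\mathbb H$ is the only domain on which the converse holds. Moreover, when only risk averters with long positions are considered, concavity of $V_u$ forces a location-scale family while quasi-concavity does not.

# 5 | APPLICATIONS: SMALL RISKS, PORTFOLIO CHOICES AND ELLIPTICAL DISTRIBUTIONS

## 5.1 | Small risks

A neighbourhood of a riskless point becomes $\mathbb H$ under magnification. Theorem 3 therefore has a local consequence.

**Corollary 3** *Let a family satisfy (RA) and (RL) on a domain that contains a neighbourhood of $(m_0,0)$ in $\mathbb H$. Assume that the variables $Z_q^2$ are uniformly integrable on that neighbourhood. Then there is a standardized $Z$ such that, for every $m\in\mathbb R$ and $s>0$, $Z_{m_0+\varepsilon m,\,\varepsilon s}$ converges in law to $Z$ as $\varepsilon\downarrow0$.*

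**Proof**. See Appendix B.

Bounded kurtosis is enough for the integrability assumption. The assumption cannot be dropped: in the family (4), the variance of a small risk is carried by rare extreme outcomes, and $Z_q$ tends to zero in probability.

## 5.2 | Several assets

Consider $d\ge2$ assets. For each $\mu\in\mathbb R^d$ and each positive semidefinite matrix $\Sigma$, let $R_{\mu,\Sigma}$ be a random vector with mean $\mu$ and covariance $\Sigma$. The counterpart of the standard deviation is a matrix of factor loadings $B\in\mathbb R^{d\times d}$, with $\Sigma=BB^\top$. A portfolio is any $x\in\mathbb R^d$, so short sales are allowed. A random vector is *spherical* if its law is invariant under orthogonal maps.

**Theorem 4** *The following statements are equivalent.*

*(i) For every portfolio $x$ and every risk averter $u$, the function $(\mu,B)\mapsto\mathbb Eu(x\cdot R_{\mu,BB^\top})$ is quasi-concave on $\mathbb R^d\times\mathbb R^{d\times d}$.*

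*(ii) There is a spherical vector $Z$ such that $R_{\mu,BB^\top}$ has the law of $\mu+BZ$ for all $\mu$ and $B$.*

**Proof**. See Appendix B.

Statement (i) concerns one portfolio at a time. It assumes no symmetry, no closure under linear maps and no relation between different portfolios. It nevertheless implies that two portfolios with the same mean and variance have the same law.

# 6 | CONCLUSION

For families that fill the feasible set of means and variances, the range of returns decides the fate of Tobin's assertion. It characterizes location-scale families on the line, and it cannot hold on a half-line. On a bounded interval it can hold, at the price of atoms at the best and worst outcomes.

Two questions remain open. We do not know whether the lower bound of Theorem 1 is attained inside the dome. We also have no full description of the families on $\mathbb H$ that satisfy (RA) alone, although Proposition 2 constrains their losses.

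# A | BACKGROUND ON SHORTFALL FUNCTIONS

For an integrable $X$, the function $k\mapsto\mathbb E(k-X)^+$ is convex and $1$-Lipschitz. Its right derivative is the distribution function, so it determines the law. The relation $X\preccurlyeq_{\rm ssd}Y$ means that $\mathbb E(k-Y)^+\le\mathbb E(k-X)^+$ for all $k$. The bounds (1) follow from Jensen's inequality and from $\mathbb E(m-X)^+=\frac12\mathbb E|X-m|\le s/2$.

Risk averters and risk lovers have the respective forms

$$u(x)=u(0)+\lambda x-\int\big[(k-x)^+-k^+\big]\,\nu(dk), \tag{5}$$

$$u(x)=u(0)+\lambda x+\int\big[(x-k)^+-(-k)^+\big]\,\nu(dk), \tag{6}$$

with $\lambda\ge0$ and $\nu$ a finite positive measure. Since $\mathbb E(X_q-k)^+=P_k(q)+m-k$, taking expectations proves Lemma 1.

For $r>1$, Fubini's theorem gives

$$\int_{-\infty}^0|z|^{r-2}p_q(z)\,dz+\int_0^\infty z^{r-2}c_q(z)\,dz=\frac{\mathbb E|Z_q|^r}{r(r-1)}, \tag{7}$$

and (2) is the case $r=2$.

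We also use a perturbation rule. Let $p$ be the shortfall function of a standardized density $p''$. Let $g$ be a Schwartz function, or a $C^2$ function with compact support. If $\int g=0$ and $p''+g''\ge0$, integration by parts shows that $p+g$ is again the shortfall function of a standardized density.

We write $\varphi$, $\Phi$ and $p_{\mathcal N}$ for the density, distribution function and shortfall function of the standard normal law.

# B | TECHNICAL PROOFS

**Proof of Theorem 1 —** Put $m_+=1-\underline\pi(s)$. The point $(m_+,s)$ is the right end of the horizontal chord of $\mathfrak D$ through $q$. By (M) and (3), $P_k(q)\ge k\,\underline\pi(s)$ for $k\in(0,1)$. Dividing by $k$ and letting $k\downarrow0$ gives $\mathbb P(X_q=0)\ge\underline\pi(s)$. Also $\underline\pi(1-\underline\pi)=s^2$, so $\underline\pi\ge s^2$.

For $k\in(0,m)$, let $(m_k,s_k)$ be the point where the ray from $(k,0)$ through $q$ meets the arc. Lemma 2 and (3) give

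$$\mathbb P(X_q=0)\le\frac{P_k(q)}k\le\frac{s}{s_k}(1-m_k).$$

As $k\downarrow0$, the point $(m_k,s_k)$ tends to $\frac m{m^2+s^2}(m,s)$, and the right side tends to $s^2/m$.

The bounds at $1$ follow by considering the Tobin family $1-X_{1-m,s}$. Finally, the support of $Z_q$ has diameter $1/s$, so the family is not location-scale. □

**Proof of Corollary 1 —** Property (M) would force atoms, by the first paragraph of the previous proof.

Suppose (RA) holds, and fix $k\in(0,1)$ and $z<0$. As $s\downarrow0$ along the ray $(k-zs,s)$, both Beta parameters tend to infinity, and $Z_q$ converges in law to a standard normal variable. As the $Z_q$ are bounded in $L^2$, $p_q(z)\to p_{\mathcal N}(z)$. Let $(m',s')$ be the point where the ray meets the arc. Lemma 2 and (3) give $p_{\mathcal N}(z)\le k(1-m')/s'$. Letting $z\uparrow0$, we obtain $1/\sqrt{2\pi}\le\sqrt{k(1-k)}$. This is false for $k=1/10$. □

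**Proof of Theorem 2 (ii) —**

**Construction.** Let $\eta\in(0,\frac14]$ be a small constant and let $\varepsilon=\eta^2/3$. For $q$ interior to $\mathfrak D$, write

$$a=m,\qquad b=1-m,\qquad r=\sqrt{ab},\qquad\rho=s/r,\qquad h=ab-s^2,$$

and define

$$\pi_0=(1-\varepsilon)\frac{s^2}a+\varepsilon s^2+\varepsilon\Big(\frac{s^2}a\Big)^2,\qquad\pi_1=\frac{s^2}b,$$

$$A=a-\pi_1=\frac hb,\qquad B=b-\pi_0=\frac ha\Big(1+\varepsilon\frac{s^2}a\Big),\qquad S=\eta h\rho,\qquad w=A+B.$$

The functions $\pi_0$ and $\pi_1$ are convex, and $0<S<\min(A,B)$. Give $X_q$ mass $\pi_0$ at $0$, mass $\pi_1$ at $1$, and mass $w$ spread uniformly over $[(A-S)/w,\,(A+S)/w]$.

The total mass is $1$ and the mean is $\pi_1+A=m$. Since $AB-hw=\varepsilon h^2\rho^2=S^2/3$,

$$\mathbb E\,X_q(1-X_q)=\frac{AB-S^2/3}{w}=h,$$

so the variance is $s^2$. On the boundary we use the forced laws.

It suffices to check the hypotheses of Lemma 1 for $k\in[0,1]$. The function $P_k$ is continuous at the diameter by (1). It is continuous at the arc because $0\le k(1-x)-(k-x)^+\le x(1-x)$ on $[0,1]$. We may therefore work in the interior.

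**Convexity.** Put $N=kw-A=k-m-k\pi_0+(1-k)\pi_1$. Then

$$P_k=\begin{cases}k\pi_0&\text{if }N\le-S,\\[2pt] k\pi_0+\dfrac{(N+S)^2}{4S}&\text{if }|N|<S,\\[6pt] k-m+(1-k)\pi_1&\text{if }N\ge S.\end{cases}$$

This function is $C^1$, and the first and third expressions are convex. Along an open segment, each of the analytic functions $N\pm S$ either vanishes identically or has isolated zeros. It is thus enough to prove $P_k''\ge0$ where $|N|<S$, primes denoting derivatives along an arbitrary line.

Set $\theta=N/S$ and $t=(1+\theta)/2\in(0,1)$. Differentiation gives

$$P_k''=(1-t)\,k\pi_0''+t\,(1-k)\pi_1''+t(1-t)S''+\frac{(N'-\theta S')^2}{2S}. \tag{8}$$

In this region,

$$\frac ka=\frac{1+\theta\eta\rho b}{1+\varepsilon s^2b/a},\qquad\frac{1-k}b=\frac{1+\varepsilon s^2/a-\theta\eta\rho a}{1+\varepsilon s^2b/a},$$

and both ratios lie in $[\frac12,2]$. At the point considered, write $y=s'$ and $\xi=m'/r$. Below, $C$ denotes absolute constants, independent of $\eta$.

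We have $(s^2/a)''=\frac2a(y-b\rho\xi)^2$ and $(s^2/b)''=\frac2b(y+a\rho\xi)^2$. Hence

$$k\pi_0''\ge\tfrac12(y-b\rho\xi)^2,\qquad(1-k)\pi_1''\ge(y+a\rho\xi)^2.$$

Similarly, $(s^2/a)'=\frac sa(2y-b\rho\xi)$ and $(s^2/b)'=\frac sb(2y+a\rho\xi)$ give

$$|k\pi_0'|+|(1-k)\pi_1'|\le Cr(|y|+\rho|\xi|).$$

From $S=\eta(sr-s^3/r)$, $r'=(b-a)\xi/2$ and $r''=-\xi^2/(4r)$, we get

$$|S'|\le C\eta r(|y|+\rho|\xi|),\qquad|S''|\le C\eta(y^2+\xi^2).$$

Thus $\Gamma=(N'-\theta S')/r$ satisfies $|\Gamma+\xi|\le C(|y|+\rho|\xi|)$. Let

$$Q=(y-b\rho\xi)^2+(y+a\rho\xi)^2+\Gamma^2 .$$

The number $y$ is a convex combination of $y-b\rho\xi$ and $y+a\rho\xi$, and $\rho\xi$ is their difference. Therefore $y^2+\xi^2\le CQ$. Since $2S\le r^2$, equation (8) yields

$$P_k''\ge t(1-t)\Big(\frac12-C\eta\Big)Q,$$

which is nonnegative for small $\eta$.

**Monotonicity.** On a horizontal chord, $P_k\ge k\pi_0$, with equality at the right end, and $\pi_0$ is nonincreasing in $m$. The convex function $P_k$ thus attains its minimum at the right end, so it is nonincreasing. Likewise $P_k+m-k\ge(1-k)\pi_1$, with equality at the left end, and $\pi_1$ is nondecreasing in $m$. Hence $P_k+m$ is nondecreasing. □

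**Proof of Corollary 2 —** Use the coordinates $(m,\pi)$ with $\pi=s^2/m\in[0,1-m]$. Necessity follows by comparing $P_k$ at $k=1$ and at small $k>0$.

For sufficiency, first lower $\pi$ to $\pi'$ at fixed $m$. This lowers every $P_k$. Then raise $m$ to $m'$ at fixed $\pi'$. The atom at $0$ is unchanged, the middle atom moves to the right and the atom at $1$ grows, which is a first-order improvement.

Finally, the set $\{0<m<1,\ 0\le\pi\le1-m\}$ is closed under the operations $(\max,\min)$ and $(\min,\max)$. It is therefore a sublattice of a product of two chains. □

**Proof of Proposition 2 —**

**First step: $P_k$ is lower semicontinuous at each $q_0=(m_0,s_0)$ with $m_0>k$ and $s_0>0$.**

Otherwise there are $c>0$ and $q_n\to q_0$ with $P_k(q_n)\le c<P_k(q_0)$. The set $K=\{P_k\le c\}$ is convex by (RA), and $q_0$ lies in its closure. By (1), $K$ contains the open set $\{m>k,\ 0<s<2c\}$. The points of the ray from $(k,0)$ through $q_0$ that have small positive height are thus interior to $K$.

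The open segment joining an interior point of a convex set to a point of its closure lies in the set. Hence $P_k\le c$ on the ray for $0<s<s_0$. By Lemma 2, $P_k$ is convex on the whole ray, so its restriction to the ray is continuous at height $s_0$. This gives $P_k(q_0)\le c$, a contradiction.

**Second step: for every $z<0$,**

$$\lim_{T\to\infty}p_{-zT,\,T}(z)=p^*(z). \tag{9}$$

Fix $q_0=(m_0,s_0)$ with $s_0>0$. Put $k=m_0+zs_0<m_0$ and $q_T=(-zT,T)$. For large $T$ we have $T>s_0$ and $-zT>k$, so Lemma 2 applies to the ray from $(k,0)$ through $q_T$. The point of this ray at height $s_0$ is

$$r_T=\Big(k-zs_0-\frac{ks_0}T,\ s_0\Big),$$

which tends to $q_0$. Since the shortfall is $1$-Lipschitz in $k$,

$$p_{q_T}(z)=\frac{P_0(q_T)}T\ \ge\ \frac{P_k(q_T)-|k|}T\ \ge\ \frac{P_k(r_T)}{s_0}-\frac{|k|}T .$$

By the first step, $\liminf_T p_{q_T}(z)\ge P_k(q_0)/s_0=p_{q_0}(z)$. Taking the supremum over $q_0$ proves (9).

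**Third step: passage to the vertical axis.**

Fix $z<0$ and $0<\delta<|z|$, and put $L=|z|/\delta>1$. For $T>0$, let $k=zT$ and

$$G(s)=s\,p^*(z)-P_k(k-zs,s),\qquad s\ge0.$$

This function is concave by Lemma 2 and nonnegative by the definition of $p^*$. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so $G(T)\le G(LT)$.

At height $T$, the ray passes through $(0,T)$. At height $LT$, it passes through $\tilde q_T=(-(z+\delta)LT,\ LT)$. Dividing by $T$, we obtain

$$0\le p^*(z)-p_{0,T}(z)\le L\,\big[p^*(z)-p_{\tilde q_T}(z)\big].$$

The function $p_{\tilde q_T}$ is convex and bounded above by $p^*$, so

$$p_{\tilde q_T}(z)\ge2\,p_{\tilde q_T}(z+\delta)-p^*(z+2\delta).$$

By (9) at $z+\delta$, $p_{\tilde q_T}(z+\delta)\to p^*(z+\delta)$. It follows that

$$\limsup_{T\to\infty}\big[p^*(z)-p_{0,T}(z)\big]\le|z|\,\frac{p^*(z)-2p^*(z+\delta)+p^*(z+2\delta)}\delta .$$

The finite convex function $p^*$ has a right derivative at $z$. The right side therefore tends to $0$ as $\delta\downarrow0$. □

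**Proof of Proposition 3 —** Throughout, $z=(k-m)/s$, and we use the perturbation rule of Appendix A. Inequalities proved for $s>0$ extend to $s=0$ by (1). In each construction $p_q$ depends on $q$, so the family is not location-scale.

**First statement.** Take a nonzero smooth function $g$ with compact support in $(1,2)$ and $\int g=0$. Take a nonzero smooth function $\chi(q)$ with compact support in $\{s>0\}$. For small $\varepsilon>0$, set

$$p_q=p_{\mathcal N}+\varepsilon\chi(q)\,g .$$

When $\varepsilon=0$, we have $\partial_mP_k=-\Phi(z)$ and $\partial_sP_k=\varphi(z)$, and the second derivative of $P_k$ in a direction $(e_1,e_2)$ is $\varphi(z)(e_1+ze_2)^2/s$.

The perturbation is supported in the compact set where $q\in\operatorname{supp}\chi$ and $1\le z\le2$. On this set, $\Phi$, $1-\Phi$ and $\varphi$ are bounded away from zero. So is the second derivative, for unit directions with $e_1,e_2\ge0$.

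For small $\varepsilon$, we therefore have $-1\le\partial_mP_k\le0\le\partial_sP_k$ everywhere, and $P_k$ is convex in all directions with $e_1,e_2\ge0$. Lemma 1 gives (M). By (5), the function $V_u$ of a risk averter is concave on lines with such a direction, and monotone on all other lines. This is (RA).

**Second statement.** A domain that is dense in $\mathbb H$ equals $\mathbb H$. So $\Omega$ lies in a closed half-plane that misses a point of $\mathbb H$. As $\Omega$ contains riskless points, and after a reflection if necessary, one of two cases occurs.

*Case 1: $s\le\bar s$ on $\Omega$.* Let $p$ be the shortfall function of the standardized density $\frac2\pi(1+z^2)^{-2}$. Let $g$ be a nonzero real Schwartz function whose Fourier transform vanishes on $[-\bar s,\bar s]$. Set

$$p_q(z)=p(z)+\varepsilon\cos(m+sz)\,g(z).$$

The perturbation has integral zero. For small $\varepsilon$, its second derivative is dominated by $p''$, uniformly in $q$. We thus have a family, and

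$$P_k(m,s)=s\,\psi_k\Big(\frac{k-m}s\Big),\qquad\psi_k=p+\varepsilon\cos(k)\,g.$$

For small $\varepsilon$, every $\psi_k$ is convex, with slope between $0$ and $1$. Hence $P_k$ is convex, as the perspective of a convex function, and Lemma 1 applies.

*Case 2: there are constants $\beta,\gamma$ such that $\ell=m+\beta s+\gamma\ge1+2s$ on $\Omega$.* Put $v=z-\beta$ and $g(v)=v\,\big((1-v^2)^+\big)^3$, and set

$$p_q(z)=p_{\mathcal N}(z)+\varepsilon\,g(v)/\ell .$$

Only the region $|v|\le1$ differs from the normal family. There $\partial_mP_k=-\Phi(z)+O(\varepsilon)$ uniformly, which gives (M) for small $\varepsilon$.

For convexity, put $\tau=1/s$, $\kappa=k+\gamma=\ell+vs\ge1$ and $\Lambda=\kappa\tau-v=\ell/s\ge2$. Then $P_k=s\,\Pi(v,\tau)$, where

$$\Pi(v,\tau)=p_{\mathcal N}(v+\beta)+\varepsilon g(v)\,\tau/\Lambda .$$

Since $sv$ and $s\tau$ are affine in $(m,s)$, it suffices to show that the Hessian of $\Pi$ is positive semidefinite. Using $\tau/\Lambda=1/\ell\le1$, we find

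$$\Pi_{vv}=\varphi(v+\beta)+O(\varepsilon),\qquad\Pi_{\tau\tau}=\frac{2\varepsilon\kappa\,vg}{\Lambda^3},\qquad\Pi_{v\tau}=-\frac\varepsilon{\Lambda^2}\Big(vg'+g+\frac{2vg}\Lambda\Big).$$

Now $g^2\le vg$ and $(vg')^2\le36\,vg$. Thus $\Pi_{\tau\tau}\ge0$ and $\Pi_{v\tau}^2\le C\varepsilon\,\Pi_{\tau\tau}$ for an absolute constant $C$, while $\Pi_{vv}$ is bounded away from zero. The Hessian is positive semidefinite for small $\varepsilon$, and Lemma 1 applies. □

**Proof of Corollary 3 —** Let $\mathcal K$ be the weak closure of the laws of the $Z_q$, for $q$ in the given neighbourhood. By uniform integrability, $\mathcal K$ is compact, its elements are standardized, and the expectation of a Lipschitz function is continuous on it.

For each $\varepsilon$, consider the map sending $(m,s)\in\mathbb R\times(0,\infty)$ to the law of $Z_{m_0+\varepsilon m,\varepsilon s}$. Give it an arbitrary value in $\mathcal K$ when this point lies outside the neighbourhood. These maps belong to the product space $\mathcal K^{\mathbb R\times(0,\infty)}$, which is compact by Tychonoff's theorem.

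Properties (RA) and (RL) consist of inequalities involving three parameter points, and they are invariant under the rescaling. Every cluster point as $\varepsilon\downarrow0$ thus defines a family on $\mathbb H$ with both properties. By Theorem 3, the cluster point is a constant map, equal to the law of some $Z$.

For $z<0$, $\mathbb E(z-Z)^+$ is a cluster value of $p_{m_0-\varepsilon z,\varepsilon}(z)$, which converges by Lemma 2. By reflection, $\mathbb E(Z-z)^+$ is determined in the same way for $z>0$. The cluster point is therefore unique, and convergence follows by compactness. □

**Proof of Theorem 4 —** Under (ii), the function in (i) is concave. Conversely, assume (i). Fix $x\ne0$, and put $e=x/|x|^2$ and $Y(\mu,B)=x\cdot R_{\mu,BB^\top}$. This variable has mean $x\cdot\mu$ and standard deviation $|B^\top x|$.

**First step: shifts and dilations.** Let $x\cdot\mu_0=0$ and $|B^\top x|=1$. Then $(m,s)\mapsto Y(\mu_0+me,sB)$ is a family on $\mathbb H$. It satisfies (RA) by (i) for $x$, and (RL) by (i) for $-x$. Theorem 3 gives, for all $\mu$, $B$, $t\in\mathbb R$ and $s\ge0$,

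$$Y(\mu+te,sB)\ \overset{d}{=}\ x\cdot\mu+t+s\,\big(Y(\mu,B)-x\cdot\mu\big), \tag{10}$$

the case $B^\top x=0$ being trivial.

**Second step: only two moments matter.** For $c>0$, let $\tau_c(\mu,B)$ be the least $t$ such that $\mathbb E(-Y(\mu,B)-t)^+\le c$. By (10), the epigraph of $\tau_c$ is

$$\big\{(\mu,B,t):\ \mathbb E\big(-Y(\mu+te,B)\big)^+\le c\big\}.$$

This set is convex by (i), so $\tau_c$ is a convex function.

Consider the affine space $\{x\cdot\mu=m,\ B^\top x=v\}$. The inequality $(w-y)^+\le w^2/(4y)$, valid for $y>0$, shows that $\tau_c$ is bounded above on it. A convex function bounded above on an affine space is constant. The numbers $\tau_c$, $c>0$, determine the shortfall function, so the law of $Y(\mu,B)$ depends only on $m$ and $v$.

Replacing $B$ by $BO$, with $O$ orthogonal, leaves $BB^\top$ unchanged and replaces $v$ by $O^\top v$. The law thus depends only on $m$ and $|v|$. With (10), we obtain a standardized $Z_x$ such that, for all $\mu$ and $B$,

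$$x\cdot R_{\mu,BB^\top}\ \overset{d}{=}\ x\cdot\mu+|B^\top x|\,Z_x. \tag{11}$$

**Third step: the law of $Z_x$ does not depend on $x$.** For a nonzero $a\in\mathbb R^d$, the vector $R_{0,aa^\top}$ is almost surely of the form $a\zeta$, with $\zeta$ standardized. By (11), $Z_x$ has the law of $\zeta$ whenever $x\cdot a>0$. Two nonzero vectors that do not point in opposite directions lie in a common open half-space of this kind. Since $d\ge2$, opposite vectors can be linked through a third.

Let $Z=R_{0,I}$. By (11) and the Cramér–Wold theorem, $Z$ is spherical and $R_{\mu,BB^\top}$ has the law of $\mu+BZ$. □
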